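# Approximation Rates and Error Analysis for Hidden-Layer Concatenated Physics Informed Neural Networks of Every Shape with Smooth Non-Polynomial Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the approximation power of a hidden-layer concatenated network depends on its architecture. The depth and the widths are arbitrary, and each layer may have its own smooth non-polynomial activation. For $d$ inputs, let $P$ count the weights entering the hidden layers that precede the first hidden layer with fewer than $d$ nodes. For integers $1\le k<s$, and parameters that depend continuously on the target, we prove that the best worst-case $H^k$ error on the unit ball of $H^s$ has exact order $(1+P)^{-(s-k)/d}$. The constants depend on neither the hidden layers nor the activations. In particular, depth alone gives this order at width $d$, the least width that permits convergence. For unrestricted parameters and the tanh, sigmoid, Gaussian, swish and softplus activations, a sequence of architectures approximates all of $H^k$ if and only if $P\to\infty$. We deduce residual and error bounds for physics informed networks for the heat and nonlinear Klein-Gordon equations on one time block. The constructions do not bound the size of the weights.

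**Keywords:** physics informed neural network; hidden-layer concatenation; approximation rate; minimum width; Sobolev norm

## 1. Introduction

A physics informed neural network (PINN) solves a partial differential equation (PDE) by minimizing the residuals of the equation and of its initial and boundary conditions [1]. Its error analysis usually has two parts. A stability estimate bounds the error by the loss, and an approximation theorem shows that the loss can be made small [2, 3]. The second part is where the architecture enters. It commonly rests on a construction of De Ryck, Lanthaler and Mishra [4], which uses two tanh layers of prescribed widths.

Qian, Zhang and Dong [5] asked whether these guarantees extend to more layers and to other activations. They used the hidden-layer concatenated feed-forward network (HLConcFNN) of Ni and Dong [6], in which every hidden node feeds the output, and called the resulting method HLConcPINN. Their proof keeps the two tanh layers and sets the incoming weights of all later hidden layers to zero. It shows that extra layers do no harm, but it takes no accuracy from them.

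Approximation theory treats several special shapes. Mhaskar [7] obtained the $L^p$ rate $W^{-s/d}$ for one hidden layer of width $W$ with a smooth non-polynomial activation; see also [8]. By DeVore, Howard and Micchelli [9], this is optimal when the parameters depend continuously on the target. Gühring and Raslan [10] proved Sobolev rates for many activations, using sparse networks built for the purpose. Daubechies et al. [11] showed that univariate ReLU networks generate splines with about as many knots as weights. Deep networks of sufficient width achieve faster rates through discontinuous choices of the weights [12, 13, 14].

For narrow networks with $d$ inputs and $m$ outputs, Kidger and Lyons [15] proved density at width $d+m+2$. Related quantitative constructions appear in [16, 17]. A conventional network needs width at least $\max(d,m)$ [18], and a conventional tanh network of width $d$ is not dense in the uniform norm at any depth [19]. Width one suffices if every layer can read the input and the output can read every layer [20]; see [21] for input-connected networks. An HLConcFNN has no such access to the input. Its first layer is known to need $d$ nodes [22].

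These results leave the following question.

- Given any list of layer widths and any smooth activations, how accurate can the network be, and which layers contribute?

We answer it, for non-polynomial activations, with a single number. Call the first hidden layer with fewer than $d$ nodes the bottleneck, and let $P$ count the weights entering the hidden layers before it. For continuous parameter choices and integers $1\le k<s$, the best worst-case $H^k$ error on the unit ball of $H^s$ is

$$\asymp(1+P)^{-(s-k)/d}.$$

Thus it does not matter how the $P$ weights are arranged. Nor does it matter how many layers or nodes follow the bottleneck.

The difficulty in the upper bound is that a layer of width $d$ has no spare node in which to compute or store anything. We work with Taylor polynomials at one point, where a change of coordinates loses no information. A greedy choice makes the layers span half of the Taylor polynomials of a given degree. A Wronskian argument then gives all Taylor polynomials of a proportional degree at another point.

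The difficulty in the lower bound is that arbitrarily many parameters may follow the bottleneck, so counting all parameters is useless. We show that their contribution satisfies a linear differential equation fixed by the earlier layers, and apply Gromov's waist theorem [23].

The contributions are threefold.

1. We prove the two-sided rate for every architecture. To our knowledge, the upper bound is new already for width $d$, and for two hidden layers of width $W$, where it reads $W^{-2(s-k)/d}$. The rate also holds for every conventional network whose hidden widths are at least $d+m$.
2. For the usual non-periodic activations and arbitrary parameter choices, we show that $P\to\infty$ is necessary and sufficient for convergence in $H^k$, $k\ge1$.
3. We transfer the upper bound and the convergence criterion to HLConcPINN for a parabolic and a hyperbolic problem on one time block.

As in [7], the weights may be very large. We do not address how an optimizer would find them.

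Section 2 defines the networks and their effective size. Section 3 states the approximation theorems. Sections 4 and 5 treat the heat and Klein-Gordon equations. Section 6 gives examples, and Section 7 concludes. The appendix (Section 8) contains auxiliary results and the proofs for Section 3.

## 2. Hidden-Layer Concatenated Networks and Their Effective Size

### 2.1 Hidden-Layer Concatenated Networks

Let $\boldsymbol l=(l_0,\dots,l_L)$ be an architectural vector, with $L\ge2$, $l_0=d$ and $l_L=m$. For a time-dependent PDE, $d$ counts the space variables and time. The HLConcFNN is

$$h_0(z)=z,\qquad h_i=\sigma_i(W_ih_{i-1}+b_i)\quad(1\le i<L),\qquad u_\theta=\sum_{i=1}^{L-1}M_ih_i+b_L. \tag{2.1}$$

Here $h_i$ takes values in $\mathbb R^{l_i}$, and $\theta$ collects all $W_i,b_i,M_i$. The conventional network is the case $M_i=0$ for $i<L-1$.

Throughout the paper, **each $\sigma_i$ belongs to $C^\infty(\mathbb R)$ and is not a polynomial.** This includes tanh, sigmoid, sine, Gaussian, swish, softplus and GELU, in any order.

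### 2.2 Effective Size

**Definition 2.1.** Let $i_*$ be the least $i\in\{1,\dots,L-1\}$ with $l_i<d$, and put $i_*=L$ if there is none. The effective numbers of nodes and of weights are

$$N=\sum_{1\le i<i_*}l_i,\qquad P=\sum_{1\le i<i_*}l_{i-1}l_i.$$

If $i_*<L$, layer $i_*$ is the *bottleneck*. The *front part* consists of the hidden layers $i\le i_*$, with their widths and activations.

Without a bottleneck, $P$ is comparable to the total number of parameters, with constants depending only on $m$.

### 2.3 Measures of Approximation Power

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\mathcal B^s$ be the unit ball of $H^s(\Omega)^m$ with its norm topology. Following [9], we define

$$E_{k,s}=\inf_{\Theta}\ \sup_{f\in\mathcal B^s}\|f-u_{\Theta(f)}\|_{H^k(\Omega)}, \tag{2.2}$$

where $\Theta$ ranges over the continuous maps from $\mathcal B^s$ to the parameter space.

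Let $\mathbb P_n$ denote the polynomials of total degree at most $n$ in $d$ variables, and let $\nu_n=\dim\mathbb P_n=\binom{n+d}{d}\le(n+1)^d$.

**Definition 2.2.** The network *reproduces* $\mathbb P_n$ if, for every ball $B\subset\mathbb R^d$, integer $r\ge0$, bounded set $S\subset\mathbb P_n^m$ and $\varepsilon>0$, there is an affine map $p\mapsto\theta(p)$ such that

$$\|u_{\theta(p)}-p\|_{C^r(\overline B)}\le\varepsilon\qquad\text{for all }p\in S.$$

It does so *with frozen hidden layers* if only the output parameters $M_i,b_L$ depend on $p$.

## 3. HLConcFNN for Approximating Sobolev Functions

The results of this section are proved in Section 8.2.

### 3.1 Reproduction of Polynomials

**Theorem 3.1.** There is $c_0=c_0(d,m)>0$ such that every network (2.1) has the following properties.

(i) If $\nu_n\le N+1$, it reproduces $\mathbb P_n$ with frozen hidden layers.

(ii) If $n\le c_0P^{1/d}$, it reproduces $\mathbb P_n$.

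In (i), each node before the bottleneck supplies one polynomial coefficient, which is the most that a frozen node can do. In (ii), the number of coefficients is proportional to the number of weights.

### 3.2 Error Analysis

**Theorem 3.2.** Let $1\le k<s$ be integers. There are $c,C>0$, depending only on $\Omega$, $m$ and $s$, such that every network (2.1) satisfies

$$c\,(1+P)^{-(s-k)/d}\le E_{k,s}\le C\,(1+P)^{-(s-k)/d}. \tag{3.1}$$

One continuous affine map $\Theta$ gives the upper bound simultaneously for all $0\le k\le s$.

Loss minimizers need not depend continuously on the solution. The next theorem therefore drops continuity, at the price of a condition on the activations. Recall that tanh, sigmoid, Gaussian, swish and softplus are definable in the real exponential field, which is o-minimal [24]. The sine is not definable in any o-minimal structure.

**Theorem 3.3.** Let $1\le k<s$ be integers, and let $\Omega'\subset\mathbb R^d$ be nonempty, bounded and open. Suppose that the activations of the front part are definable in one o-minimal expansion of the real field. Then there are $\varepsilon_0>0$ and $f\in C_c^\infty(\Omega')$ with $\|f\|_{H^s}\le1$ such that the first output satisfies

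$$\|f-(u_\theta)_1\|_{H^k(\Omega')}\ge\varepsilon_0\qquad\text{for all }\theta.$$

Neither $f$ nor $\varepsilon_0$ depends on the layers after the bottleneck. If the front activations are among tanh, sigmoid, Gaussian and swish, one can take $\varepsilon_0=c(1+P)^{-4(s-k)/d}$ with $c=c(\Omega',s)>0$.

**Corollary 3.4.** Fix $d$, $m$ and $k\ge1$, and consider a sequence of networks (2.1). If $P\to\infty$, then

$$\inf_\theta\|f-u_\theta\|_{H^k(\Omega)}\to0\qquad\text{for every }f\in H^k(\Omega)^m.$$

The converse holds if the activations come from a finite set definable in one o-minimal expansion of the real field.

In particular, width $d$ suffices for any number of outputs. A smaller width fails for every activation, since the output is then constant along some direction.

**Corollary 3.5.** If all hidden widths are at least $d+m$, then (3.1) also holds when (2.2) is restricted to conventional networks.

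## 4. HLConcPINN for Approximating the Heat Equation

### 4.1 Heat Equation

Let $d\ge2$, and let $D\subset\mathbb R^{d-1}$ be a bounded domain with smooth boundary. Put $\Omega=D\times(0,T)$ and $\Gamma=\partial D\times(0,T)$. We consider

$$u_t-\Delta u=f\ \text{ in }\Omega,\qquad u(\cdot,0)=u_{in},\qquad u=u_b\ \text{ on }\Gamma. \tag{4.1}$$

Here and in Section 5, constants may depend on the domain, on $T$ and $s$, and on the equation. They do not depend on the network.

### 4.2 Residuals and Loss

For $m=1$, define

$$R_{int}=\partial_tu_\theta-\Delta u_\theta-f,\qquad R_{tb}=u_\theta(\cdot,0)-u_{in},\qquad R_{sb}=u_\theta|_\Gamma-u_b,$$

$$\mathcal E_G(\theta)^2=\|R_{int}\|_{L^2(\Omega)}^2+\|R_{tb}\|_{L^2(D)}^2+\|R_{sb}\|_{L^2(\Gamma)}^2.$$

In [5] the last norm appears to the first power. Either loss tends to zero exactly when the other does.

The training loss $\mathcal E_T(\theta)^2$ replaces the three integrals by quadrature rules. We assume that each rule has error at most $q\|\phi\|_{C^2(\overline\Omega)}$ on the restriction of any $\phi\in C^2(\overline\Omega)$.

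### 4.3 Error Analysis

Assume that $u\in H^s(\Omega)$ for an integer $s\ge3$, and write $\hat u=u_\theta-u$.

**Theorem 4.1.** Every network (2.1) with $m=1$ has parameters $\theta^*$ such that

$$\mathcal E_G(\theta^*)\le C(1+P)^{-(s-2)/d}\|u\|_{H^s},\qquad\|u_{\theta^*}\|_{H^s}\le C\|u\|_{H^s}.$$

*Proof.* The trace theorem gives $\mathcal E_G\le C\|\hat u\|_{H^2(\Omega)}$. Apply the upper bound of Theorem 3.2 with $k=2$ and $k=s$, and rescale the output layer. ∎

**Theorem 4.2.** For every open $\Omega'\Subset\Omega$ and every $\theta$,

$$\|\hat u\|_{L^2(\Omega)}+\|\hat u\|_{H^1(\Omega')}\le C_{\Omega'}\,\mathcal E_G(\theta). \tag{4.2}$$

For a sequence of networks with activations as in the converse part of Corollary 3.4, $\inf_\theta\mathcal E_G\to0$ for all problems (4.1) with $u\in C^\infty(\overline\Omega)$ if and only if $P\to\infty$.

*Proof.* Let $\zeta$ solve $-\zeta_t-\Delta\zeta=\hat u$ with $\zeta|_\Gamma=0$ and $\zeta(\cdot,T)=0$. Parabolic regularity [25, Ch. IV] bounds $\zeta$ in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ by $C\|\hat u\|_{L^2}$. Integration by parts gives

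$$\|\hat u\|_{L^2(\Omega)}^2=\int_\Omega R_{int}\zeta+\int_DR_{tb}\,\zeta(\cdot,0)-\int_\Gamma R_{sb}\,\partial_n\zeta\le C\mathcal E_G\|\hat u\|_{L^2(\Omega)}.$$

The interior estimate $\|\hat u\|_{H^1(\Omega')}\le C_{\Omega'}(\|R_{int}\|_{L^2(\Omega)}+\|\hat u\|_{L^2(\Omega)})$ from [25, Ch. IV] completes (4.2).

If $P\to\infty$, use Theorem 4.1. Otherwise a subsequence has a fixed front part. Take as $u$ the function from Theorem 3.3 with $k=1$, and define the data by (4.1). Then (4.2) keeps the loss away from zero along that subsequence. ∎

For the training loss we constrain the realized function, since our construction gives no bound on the weights.

**Theorem 4.3.** Let $s>4+d/2$ and $R\ge C_0\|u\|_{H^s}$, where $C_0=C_0(\Omega,s)$ is sufficiently large. Suppose that $\theta$ minimizes $\mathcal E_T^2$ to within $\gamma$ over $\{\theta:\|u_\theta\|_{C^4(\overline\Omega)}\le R\}$. Then

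$$\|\hat u\|_{L^2(\Omega)}^2\le C\Big((1+P)^{-2(s-2)/d}\|u\|_{H^s}^2+qR^2+\gamma\Big).$$

*Proof.* By Sobolev embedding, $\theta^*$ satisfies the constraint and $\|u\|_{C^4}\le R$. On the constraint set we have $|\mathcal E_T^2-\mathcal E_G^2|\le CqR^2$. Hence $\mathcal E_G(\theta)^2\le\mathcal E_G(\theta^*)^2+2CqR^2+\gamma$. Now apply Theorems 4.1 and 4.2. ∎

## 5. HLConcPINN for Approximating the Nonlinear Klein-Gordon Equation

### 5.1 Nonlinear Klein-Gordon Equation

With the same domains and a globally Lipschitz function $g$, consider

$$u_t=v,\quad v_t=\Delta u-g(u)+f\ \text{ in }\Omega,\qquad(u,v)(\cdot,0)=(\psi_1,\psi_2),\qquad u=u_b\ \text{ on }\Gamma. \tag{5.1}$$

A mass term can be included in $g$. The case $g=0$ is the wave equation.

### 5.2 Residuals and Loss

The network now has two outputs, written $(u_\theta,v_\theta)$. Define

$$R_1=\partial_tu_\theta-v_\theta,\qquad R_2=\partial_tv_\theta-\Delta u_\theta+g(u_\theta)-f,$$

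$$R_3=u_\theta(\cdot,0)-\psi_1,\qquad R_4=v_\theta(\cdot,0)-\psi_2,\qquad R_5=v_\theta|_\Gamma-\partial_tu_b.$$

We use the loss of [5], in which $\nabla$ is the spatial gradient:

$$\mathcal E_G^2=\|R_1\|_{L^2(\Omega)}^2+\|\nabla R_1\|_{L^2(\Omega)}^2+\|R_2\|_{L^2(\Omega)}^2+\|R_3\|_{H^1(D)}^2+\|R_4\|_{L^2(D)}^2+\|R_5\|_{L^2(\Gamma)}. \tag{5.2}$$

### 5.3 Error Analysis

Assume that $u\in H^s(\Omega)$ for an integer $s\ge3$. Put $\hat u=u_\theta-u$, $\hat v=v_\theta-v$ and $\mathsf e=\hat u^2+|\nabla\hat u|^2+\hat v^2$.

**Theorem 5.1.** Every network (2.1) with $m=2$ has parameters for which each of the six norms in (5.2) is at most $C(1+P)^{-(s-2)/d}\|u\|_{H^s}$.

*Proof.* Let $n=\lfloor c_0P^{1/d}\rfloor$, and let $p=\mathcal T_nu$ be the polynomial from Lemma 8.2. For the pair $(p,\partial_tp)$ we have $R_1=0$. The other norms are at most $C\|p-u\|_{H^2(\Omega)}$, by the trace theorem and the Lipschitz condition. By Theorem 3.1, the network approximates this pair arbitrarily well in $C^2(\overline\Omega)$. ∎

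**Theorem 5.2.** For every $\theta$,

$$\sup_{0\le t\le T}\int_D\mathsf e\,dx\le C\big(1+\|\hat u\|_{H^2(\Omega)}\big)\,\mathcal E_G(\theta)^2. \tag{5.3}$$

For a sequence of networks with activations as in the converse part of Corollary 3.4, $\inf_\theta\mathcal E_G\to0$ for all problems (5.1) with $u\in C^\infty(\overline\Omega)$ if and only if $P\to\infty$.

*Proof.* The error equations are $\hat u_t=\hat v+R_1$ and $\hat v_t=\Delta\hat u-g(u_\theta)+g(u)+R_2$. They imply

$$\partial_t\mathsf e\le2\operatorname{div}(\hat v\nabla\hat u)+C\mathsf e+R_1^2+|\nabla R_1|^2+R_2^2.$$

Integrating over $D$ and using the trace theorem and Grönwall's inequality gives (5.3), as in [5].

Sufficiency of $P\to\infty$ follows from Theorem 5.1. For necessity, take a ball $B(x_0,\rho)\subset D$ with $\rho\le T$. Integrate the same inequality over the shrinking balls $|x-x_0|<\rho-t$ for $0<t<\rho/2$. The lateral flux $2\hat v\,\partial_n\hat u-\mathsf e$ is nonpositive. Grönwall's inequality and $\hat u_t=\hat v+R_1$ therefore give $\|\hat u\|_{H^1(\Omega')}\le C\mathcal E_G$ on this truncated cone $\Omega'$. Conclude by Theorem 3.3, as in the proof of Theorem 4.2. ∎

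## 6. Examples

Table 1 evaluates (3.1) for several shapes. The second and third rows can be compared with the approximation theorem used in [3, 5]. That theorem gives $W^{-\kappa}$ and $K^{-d\kappa}$ for these shapes, up to logarithms and for tanh.

| Hidden widths | Order of $P$ | Order of $E_{k,s}$ |
|---|---|---|
| $W$ | $W$ | $W^{-\kappa}$ |
| $W,\,W$ | $W^2$ | $W^{-2\kappa}$ |
| $K,\,K^d$ | $K^{d+1}$ | $K^{-(d+1)\kappa}$ |
| $H$ layers of width $d$ | $H$ | $H^{-\kappa}$ |
| $H$ layers of width $W$ | $HW^2$ | $(HW^2)^{-\kappa}$ |
| $H$ layers alternating between $W$ and $d$ | $HW$ | $(HW)^{-\kappa}$ |
| $W,\,d-1$, then any further layers ($d\ge2$) | $W$ | $W^{-\kappa}$ |

*Table 1. Here $\kappa=(s-k)/d$, $1\le k<s$, $W,K\ge d$ and $H\ge2$.*

**Remark 6.1.** The lower bound in (3.1) can fail for $k=0$. Take $\Omega=(0,1)^d$ with $d\ge2$, the tanh activation, and $\boldsymbol l=(d,dK,1,K^d,1)$, so that $P=d^2K$. Steep nodes in the first layer approximate the indicators of $\{z_j>i/K\}$. In the limit, the bottleneck node can take distinct values on the $K^d$ grid cells. The third layer maps these values to the cell averages of $f$, with output weights linear in $f$. Poincaré's inequality gives $E_{0,1}\le C/P$, which is $o(P^{-1/d})$. Thus layers behind a bottleneck can improve the $L^2$ rate, although they cannot improve (3.1).

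## 7. Concluding Remarks

For smooth non-polynomial activations and continuous parameter choices, the effective weight count $P$ determines the order of approximation in $H^k$, $k\ge1$. Every architecture without a bottleneck is therefore order-optimal for its number of parameters in this sense. The existence of networks with small PINN residuals requires neither tanh layers nor wide layers.

Two questions remain open. Our constructions use limits in which weights become large, and we do not know the best rate for a general architecture under a bound on the weights. For discontinuous parameter choices, Theorems 3.2 and 3.3 place the worst-case error of tanh networks between $c(1+P)^{-4(s-k)/d}$ and $C(1+P)^{-(s-k)/d}$, and we have not determined its exact order.

## 8. Appendix: Auxiliary Results and Proofs of Main Theorems

### 8.1 Some Auxiliary Results

**Lemma 8.1** (Corominas and Sunyer Balaguer; see [8, §3]). If $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, there is $\beta\in\mathbb R$ with $\sigma^{(j)}(\beta)\ne0$ for all $j\ge0$.

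We fix such a point $\beta_i$ for each $\sigma_i$.

**Lemma 8.2.** There are bounded linear maps $\mathcal T_n:H^s(\Omega)\to\mathbb P_n$ such that

$$\|f-\mathcal T_nf\|_{H^k(\Omega)}\le C(1+n)^{k-s}\|f\|_{H^s(\Omega)},\qquad0\le k\le s.$$

*Proof.* After an affine change of variables, $\overline\Omega\subset(-1,1)^d$. Extend $f$ to $H^s(\mathbb R^d)$ by a bounded linear operator, with support in a fixed compact subset of this cube. Then $f(\cos\phi_1,\dots,\cos\phi_d)$ belongs to $H^s$ of the torus and is even in each variable. Truncate its cosine series at total frequency $n$. The result is a member of $\mathbb P_n$ in the original variables, and Parseval's identity gives the estimate on the torus. The substitution is a diffeomorphism near $\overline\Omega$, so the estimate transfers to $\Omega$. ∎

Write $j^n_{z_0}v\in\mathbb P_n$ for the Taylor polynomial of $v(z_0+\cdot)$ at the origin, and put $j^n=j_0^n$. A *chart* is a smooth map $y:\mathbb R^d\to\mathbb R^d$ with $y(0)=0$ and invertible Jacobian at $0$. For a chart, the polynomials $j^n(y^\alpha)$ with $|\alpha|\le n$ form a basis of $\mathbb P_n$.

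For an integer $\tau\ge1$, put $y^{[\tau]}=(y_1^\tau,\dots,y_d^\tau)$. Let $\mathbb Q_\tau$ be the space of polynomials of degree less than $\tau$ in each variable. The next lemma combines the use of Taylor coefficients in [7] with the splitting of exponents in [26].

**Lemma 8.3.** Let $y$ be a chart, and let $\varrho$ be smooth with $\varrho^{(j)}(\beta)\ne0$ for all $j\ge0$. For $\omega\in\mathbb R^d$, set

$$V_\omega=\big\{\varrho(\beta+\omega\cdot y^{[\tau]})\,\pi(y):\ \pi\in\mathbb Q_\tau\big\}.$$

Every nonempty open subset of $\mathbb R^d$ contains $K=\nu_{\lfloor n/\tau\rfloor}$ points $\omega_1,\dots,\omega_K$ such that $\sum_{\iota=1}^Kj^nV_{\omega_\iota}=\mathbb P_n$.

*Proof.* Put $n_1=\lfloor n/\tau\rfloor$, and choose the points to be unisolvent for $\mathbb P_{n_1}$. Since $\tau(n_1+1)>n$,

$$\varrho(\beta+\omega\cdot y^{[\tau]})=\sum_{|\gamma|\le n_1}\frac{\varrho^{(|\gamma|)}(\beta)}{\gamma!}\,\omega^\gamma y^{\tau\gamma}+O(|z|^{n+1}).$$

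The matrix $(\omega_\iota^\gamma)$ is invertible. Hence each $y^{\tau\gamma}$ with $|\gamma|\le n_1$ is a linear combination of the functions $\varrho(\beta+\omega_\iota\cdot y^{[\tau]})$, up to $O(|z|^{n+1})$. Every $\alpha$ with $|\alpha|\le n$ has the form $\tau\gamma+\alpha'$, where $|\gamma|\le n_1$ and $0\le\alpha'_j<\tau$. Multiplying by $y^{\alpha'}$ shows that the sum contains $j^n(y^\alpha)$. ∎

The next lemma avoids a logarithmic loss in the greedy construction. Its proof differentiates a linear relation at a generic point, a device familiar from generalized Wronskians and from [27].

**Lemma 8.4.** Let $V\subset C^\infty(\mathbb R^d)$ be finite dimensional, with $\dim j^nV\ge\nu_n/2$. Put $n'=\lfloor n/(2d^2)\rfloor$. Then $j^{n'}_{z_0}V=\mathbb P_{n'}$ for some $z_0$.

*Proof.* Let $F$ be the vector of functions formed by a basis of $V$. Order the multi-indices $|\alpha|\le n$ first by degree and then lexicographically. Let $r_\alpha(z)$ be the rank of $\{\partial^\gamma F(z):\gamma\preceq\alpha\}$.

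These finitely many functions are lower semicontinuous, bounded and integer valued. The last is at least $\nu_n/2$ near $0$. Restricting successively to the set where each is maximal, we obtain a nonempty open set $U$ on which all are constant and the last is at least $\nu_n/2$.

Let $\Lambda$ be the set of indices at which the rank increases. Then $|\Lambda|\ge\nu_n/2$, and the vectors $\partial^\gamma F(z)$, $\gamma\in\Lambda$, are independent for every $z\in U$.

Suppose that $\alpha\notin\Lambda$ and $|\alpha|<n$. On $U$ we have

$$\partial^\alpha F=\sum_{\gamma\in\Lambda,\ \gamma\prec\alpha}c_\gamma\,\partial^\gamma F,$$

and the $c_\gamma$ are smooth by independence. Differentiate in $z_j$. Both $\gamma$ and $\gamma+e_j$ precede $\alpha+e_j$, so $\alpha+e_j\notin\Lambda$. It follows that $\Lambda$ is closed under decreasing coordinates.

The number of indices $|\alpha|\le n$ with some $\alpha_j<n'$ is at most

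$$dn'\binom{n+d-1}{d-1}=\frac{d^2n'}{n+d}\,\nu_n<\frac{\nu_n}2.$$

Hence $\Lambda$ contains an index with all coordinates at least $n'$, and therefore every $\gamma$ with $|\gamma|\le n'$. Independence of these derivatives at any $z_0\in U$ is the assertion. ∎

We also need a flat limit, of the kind known for radial basis functions [28].

**Lemma 8.5.** Let $V\subset C^\infty(\mathbb R^d)$ be a linear space with $j^n_{z_0}V=\mathbb P_n$. There are linear maps $p\mapsto v_{p,\lambda}$ from $\mathbb P_n$ to $V$ such that $v_{p,\lambda}(z_0+\lambda\,\cdot)\to p$ as $\lambda\downarrow0$. The convergence holds in every $C^r$ norm on every ball, uniformly for bounded $p$.

*Proof.* Choose $v_\alpha\in V$ with $v_\alpha(z_0+z)=z^\alpha+\phi_\alpha(z)$ and $j^n\phi_\alpha=0$. Map $z^\alpha$ to $\lambda^{-|\alpha|}v_\alpha$. On a ball, the derivatives of order $r$ of $\lambda^{-|\alpha|}\phi_\alpha(\lambda z)$ are $O(\lambda^{\max(n+1,r)-|\alpha|})=O(\lambda)$. ∎

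For the lower bounds, write the first output as

$$(u_\theta)_1=A_\vartheta+G\circ h_\vartheta. \tag{8.1}$$

Here $A_\vartheta$ is the first component of $\sum_{i<i_*}M_ih_i$, the map $h_\vartheta=h_{i_*}$ is the bottleneck, and $G$ is smooth. If there is no bottleneck, the second term is a constant.

The vector $\vartheta$ consists of the $W_i,b_i$ of the front part and the first rows of the $M_i$ with $i<i_*$. Since $N\le P$, its dimension satisfies

$$P'\le P+2N+d\,(\max(d,N)+1)\le C_d(1+P).$$

Let $\nabla^k=(\partial^\alpha)_{|\alpha|=k}$. It has $J=\binom{k+d-1}{d-1}$ components.

**Lemma 8.6.** Let $k\ge1$. There are nonzero orthogonal projectors $\Pi_\vartheta(z)$ on $\mathbb R^J$, Borel in $z$ and determined by $\vartheta$, such that for all $f\in H^k(\Omega')$ and all $\theta$,

$$\|\Pi_\vartheta\nabla^k(f-A_\vartheta)\|_{L^2(\Omega')}\le\|f-(u_\theta)_1\|_{H^k(\Omega')}.$$

*Proof.* Without a bottleneck, take the identity. Otherwise expand $G$ to order $k$ at $h_\vartheta(z)$. This shows that $\nabla^k(G\circ h_\vartheta)(z)$ lies in

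$$Y_\vartheta(z)=\operatorname{span}\Big\{\nabla^k\big[(h_\vartheta(\cdot)-h_\vartheta(z))^\gamma\big](z):\ 1\le|\gamma|\le k\Big\}.$$

The multi-index $\gamma$ has at most $d-1$ entries, so $\dim Y_\vartheta(z)\le\binom{k+d-1}{d-1}-1=J-1$. Let $\Pi_\vartheta(z)$ project onto the orthogonal complement. The Gram-Schmidt process shows that it is Borel. It annihilates $\nabla^k(G\circ h_\vartheta)$, and the estimate follows from (8.1). ∎

**Lemma 8.7** (Gromov [23]; see also Memarian [29]). Let $F:\mathbb S^{n-1}\to\mathbb R^r$ be continuous, with $1\le r<n-1$. Then $F$ has a fiber with the following property. For every $\rho>0$, its geodesic $\rho$-neighborhood has at least the measure of the $\rho$-neighborhood of an equatorial sphere $\mathbb S^{n-1-r}$.

**Lemma 8.8.** The following facts about VC dimension hold.

(a) A family of sets definable in an o-minimal structure has finite VC dimension [30, Ch. 5].

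(b) Suppose that a family has $r$ real parameters, and that membership is decided by at most $t$ arithmetic operations, exponentials and comparisons. Then its VC dimension is $O(r^2t^2)$ [31, Theorem 8.14].

(c) A family of VC dimension at most $\mathcal V$, where $\mathcal V\ge1$, cuts out at most $(en/\mathcal V)^{\mathcal V}$ subsets of any $n\ge\mathcal V$ points [31, Ch. 3].

### 8.2 Proof of Main Theorems from Section 3

**Proof of Theorem 3.1(i).** Set $M_i=0$ for $i\ge i_*$. Start with the chart $y_0(z)=z$ and the space $V$ of constants.

Let $i<i_*$, and suppose that a chart $y_{i-1}$ is an affine function of $h_{i-1}$. Choose the nodes of layer $i$ one at a time in the form $\sigma_i(\beta_i+\omega\cdot y_{i-1})$, and add each to $V$. For each of the first $d$ nodes, require $\omega$ to be independent of the vectors already chosen in that layer. This restricts $\omega$ to a nonempty open set.

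By Lemma 8.3 with $\tau=1$, each node can be chosen to increase $\dim j^nV$ by one, as long as $j^nV\ne\mathbb P_n$. The first $d$ nodes, each minus $\sigma_i(\beta_i)$, form a chart $y_i$ because $\sigma_i'(\beta_i)\ne0$. The construction can therefore continue.

At the end, $\dim j^nV=\min(N+1,\nu_n)=\nu_n$. Each output can be any element of $V$. Apply Lemma 8.5 with $z_0=0$, and replace $W_1$ by $\lambda W_1$. ∎

**Proof of Theorem 3.1(ii).** The output bias reproduces $\mathbb P_0$, so we may assume that $P>0$. Again put $M_i=0$ for $i\ge i_*$.

*Step 1: selecting pairs of layers.* Let $l_*=\max\{\nu_d,\,2(d+m+1)\}$. The terms $l_{i-1}l_i$ of $P$ with $\min(l_{i-1},l_i)<l_*$ sum to at most $l_*(d+2N)\le3l_*N$. If $N\ge P/(6l_*)$, part (i) proves the claim, because $\nu_n\le(2n)^d$ for $n\ge1$.

Otherwise the remaining terms sum to at least $P/2$. Those with even $i$, or those with odd $i$, sum to at least $P/4$. We thus obtain disjoint pairs of hidden layers $(i-1,i)$, $i\in\mathcal I$, with

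$$l_{i-1},\,l_i\ge l_*,\qquad\sum_{i\in\mathcal I}l_{i-1}l_i\ge P/4.$$

For $i\in\mathcal I$, let $\tau_i\ge1$ be the largest integer with $\nu_{d\tau_i}\le l_{i-1}$, and put $g_i=\lfloor(l_i-d)/(m+1)\rfloor$. Then $l_{i-1}<\nu_{d(\tau_i+1)}\le(3d\tau_i)^d$ and $g_i\ge l_i/(2m+2)$. Consequently

$$\Sigma:=\sum_{i\in\mathcal I}g_i\tau_i^d\ge\frac{P}{8(m+1)(3d)^d}. \tag{8.2}$$

*Step 2: an idealized network.* We pass a chart $y$ through the network, starting from $y=z$. For now, suppose that the first layer of each selected pair supplies all polynomials in $y$ of degree at most $d\tau_i$ exactly. Every other layer $i<i_*$ uses $d$ nodes to replace $y$ by $\sigma_i(\beta_i+y)-\sigma_i(\beta_i)$, taken componentwise. This is again a chart.

In a layer $i\in\mathcal I$, arrange the remaining nodes into $g_i$ groups of size $m+1$. Let $y$ be the chart entering the pair. A group has a vector $\omega\in\mathbb R^d$, polynomials $\pi_1,\dots,\pi_m\in\mathbb Q_{\tau_i}$, and the nodes

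$$\sigma_i\big(\beta_i+\omega\cdot y^{[\tau_i]}\big),\qquad\sigma_i\big(\beta_i+\omega\cdot y^{[\tau_i]}+\eta\,\pi_\mu(y)\big),\quad1\le\mu\le m.$$

All arguments are polynomials in $y$ of degree at most $d\tau_i$. Output $\mu$ receives the difference between the node containing $\pi_\mu$ and the first node, divided by $\eta$. All other output weights are zero.

As $\eta\to0$, the group thus supplies to each output an arbitrary element of

$$V_{i,\omega}=\big\{\sigma_i'(\beta_i+\omega\cdot y^{[\tau_i]})\,\pi(y):\ \pi\in\mathbb Q_{\tau_i}\big\}.$$

The groups do not affect the charts.

*Step 3: choosing the groups.* Put $n_0=\lfloor\Sigma^{1/d}/2\rfloor$. We may assume that $n_0\ge1$, since otherwise only $\mathbb P_0$ will be claimed. We choose the vectors $\omega$ one group at a time. Let $V$ be the sum of the spaces chosen so far.

Apply Lemma 8.3 with $\varrho=\sigma_i'$ to the next group. There are $K=\nu_{\lfloor n_0/\tau_i\rfloor}$ candidates whose Taylor polynomials together span the quotient $\mathbb P_{n_0}/j^{n_0}V$. One of them therefore multiplies the codimension of $j^{n_0}V$ by at most $1-1/K$.

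If $\tau_i>n_0$, then $K=1$. Otherwise $K\le(2n_0/\tau_i)^d$. In both cases

$$1-1/K\le\exp\big(-\tau_i^d/(2n_0)^d\big).$$

After all groups have been chosen, the codimension is at most $\nu_{n_0}\exp(-\Sigma/(2n_0)^d)\le\nu_{n_0}/e$. Lemma 8.4 now gives a point $z_0$ with

$$j^{n'}_{z_0}V=\mathbb P_{n'},\qquad n'=\big\lfloor\Sigma^{1/d}/(4d^2)\big\rfloor.$$

By (8.2), $n'\ge\lfloor c_0P^{1/d}\rfloor$ for a suitable $c_0(d,m)>0$.

*Step 4: returning to the actual network.* Fix $B$, $r$, a bounded set $S\subset\mathbb P_{n'}^m$, and $\varepsilon>0$. We make three choices in order. Each costs at most $\varepsilon/3$ in $C^r(\overline B)$, uniformly on $S$.

First choose $\lambda$ in Lemma 8.5, and absorb the map $z\mapsto z_0+\lambda z$ into the first layer. Split each component of $v_{p,\lambda}$ among the groups by a fixed linear map. The polynomials $\pi_\mu$ are then linear in $p$ and bounded on $S$.

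Next choose $\eta$ so small that the difference quotients have the required accuracy.

Finally replace each idealized layer by an actual one. Since $l_{i-1}\ge\nu_{d\tau_i}$, part (i) for a single hidden layer provides nodes and affine read-outs that approximate every monomial of degree at most $d\tau_i$. The approximation is arbitrarily accurate in $C^r$ on a ball containing a neighborhood of the values of the chart on $z_0+\lambda\overline B$. These read-outs define the incoming weights and biases of layer $i$. There are finitely many layers, and composition of smooth maps is continuous in $C^r$ on compact sets. Hence the output converges to that of the idealized network.

Only the incoming weights and biases of the nodes containing $\pi_\mu$ depend on $p$, and they do so affinely. ∎

**Proof of Theorem 3.2.** *Upper bound.* Put $n=\lfloor c_0P^{1/d}\rfloor$, so that $1+n\ge c(1+P)^{1/d}$. Apply Theorem 3.1(ii) on a ball containing $\Omega$, with $S=\mathcal T_n\mathcal B^s$, $r=s$ and $\varepsilon=(1+P)^{-s/d}$. By Lemma 8.2, the map $\Theta(f)=\theta(\mathcal T_nf)$ has the asserted error for all $0\le k\le s$.

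*Test functions.* Fix an open cube in $\Omega$ of side $\delta_0\le1$. Divide it into $M$ equal cubes $Q=z_Q+\delta(0,1)^d$, so that $M\delta^d=\delta_0^d$. Let $Q_0=(1/3,2/3)^d$. For $|\alpha|=k$, choose $\chi_\alpha\in C_c^\infty((0,1)^d)$ equal to $z^\alpha/\alpha!$ on $Q_0$. For $a=(a_Q)\in(\mathbb R^J)^M$, define

$$f_a(z)=\delta^k\sum_Q\sum_{|\alpha|=k}a_{Q,\alpha}\,\chi_\alpha\Big(\frac{z-z_Q}\delta\Big).$$

Then

$$\nabla^kf_a=a_Q\ \text{ on }z_Q+\delta Q_0,\qquad\|f_a\|_{H^s}\le C_1\delta^{k-s+d/2}|a|. \tag{8.3}$$

*Lower bound.* Put $\rho=1/(4\sqrt J)$. Let $M$ be the least $d$-th power of an integer with $M\ge8P'/\sin^2\rho$.

Suppose that a continuous map $\Theta$ has worst-case error $\varepsilon$. For $a\in\mathbb S^{JM-1}$, consider the target whose first component is $C_1^{-1}\delta^{s-k-d/2}f_a$ and whose other components vanish. It belongs to $\mathcal B^s$. Let $F(a)\in\mathbb R^{P'}$ be the vector $\vartheta$ that $\Theta$ assigns to it.

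The map $F$ is continuous. Let $F^{-1}(\vartheta)$ be the fiber from Lemma 8.7, and let $U$ be its $\rho$-neighborhood. For a uniform point on the sphere, $P'$ given coordinates have expected squared norm $P'/(JM)$. Markov's inequality therefore gives

$$\operatorname{Prob}(a\notin U)\le\frac{P'}{JM\sin^2\rho}\le\frac1{8J}. \tag{8.4}$$

For this fixed $\vartheta$, define a linear map $\mathcal K$ by

$$(\mathcal Ka)_Q(\xi)=\Pi_\vartheta(z_Q+\delta\xi)\,a_Q,\qquad\xi\in Q_0.$$

Its range carries the norm $\|w\|^2=\sum_Q|Q_0|^{-1}\int_{Q_0}|w_Q|^2\,d\xi$. Each projector is nonzero, so

$$\|\mathcal K\|\le1,\qquad\operatorname{tr}(\mathcal K^*\mathcal K)\ge M.$$

The function $A_\vartheta$ is the same throughout the fiber. By Lemma 8.6 and (8.3), there is thus a single $w$ such that every $a$ in the fiber satisfies

$$\|\mathcal Ka-w\|\le\varepsilon_1:=C_1\,3^{d/2}\,\delta^{k-s}\varepsilon.$$

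Hence $\|\mathcal Ka-w\|\le\varepsilon_1+\rho$ on $U$.

Let $a,a'$ be independent uniform points on the sphere. We always have $\|\mathcal K(a-a')\|\le2$. Using (8.4),

$$\frac2J\le\frac{2\operatorname{tr}(\mathcal K^*\mathcal K)}{JM}=\mathbb E\|\mathcal K(a-a')\|^2\le4(\varepsilon_1+\rho)^2+\frac1J.$$

Thus $\varepsilon_1\ge1/(4\sqrt J)$, and so $\varepsilon\ge c\,\delta^{s-k}$. Since $M\le C(1+P)$, this is the lower bound in (3.1). ∎

**Proof of Theorem 3.3.** Use the test functions (8.3) on a cube in $\Omega'$, with $M$ to be chosen. Let $Z=\{0,e_1,\dots,e_J\}\subset\mathbb R^J$. Say that $\vartheta$ *misses* $\zeta\in Z$ at $z$ if

$$\big|\Pi_\vartheta(z)\big(\zeta-\nabla^kA_\vartheta(z)\big)\big|^2\ge\frac1{4J}.$$

Since $\operatorname{tr}\Pi_\vartheta(z)\ge1$, some $j$ has $|\Pi_\vartheta(z)e_j|\ge J^{-1/2}$. By the triangle inequality, at least one of $0$ and $e_j$ is missed.

The sets $\{(z,\zeta):\vartheta\text{ misses }\zeta\text{ at }z\}$, indexed by $\vartheta$, form a definable family. By Lemma 8.8(a), its VC dimension has a finite bound $\mathcal V\ge1$ that depends only on $k$ and the front part.

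For the four activations named in the theorem, membership can be decided in $O(1+P)$ operations. Indeed, one propagates Taylor polynomials of the fixed order $k$ through the front part, and then applies the Gram-Schmidt process, without normalization, in $\mathbb R^J$. Lemma 8.8(b) then allows $\mathcal V\le C(1+P)^4$.

Choose the $a_Q$ independently and uniformly from $Z$, and fix $\xi\in Q_0$. For a fixed $\vartheta$, each $a_Q$ is missed at $z_Q+\delta\xi$ with probability at least $1/(J+1)$. By Hoeffding's inequality and Lemma 8.8(c), the probability that some $\vartheta$ has fewer than $M/(2J+2)$ such misses is at most

$$\Big(\frac{e(J+1)M}{\mathcal V}\Big)^{\mathcal V}\exp\Big(-\frac{M}{2(J+1)^2}\Big).$$

This is at most $1/2$ once $M\ge C_2(J)\mathcal V$. Take the least $d$-th power $M$ with this property.

By Fubini's theorem, there are a choice of $a$ and a set of offsets $\xi$ of measure at least $|Q_0|/2$ on which every $\vartheta$ has at least $M/(2J+2)$ misses. Lemma 8.6 gives, for all $\theta$,

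$$\|f_a-(u_\theta)_1\|_{H^k(\Omega')}^2\ge\delta^d\cdot\frac{|Q_0|}2\cdot\frac M{2J+2}\cdot\frac1{4J}.$$

The right side is a positive constant independent of $M$. Also $\|f_a\|_{H^s}\le C_1\delta^{k-s}$, because $|a|\le\sqrt M$. The set of network outputs is invariant under scalar multiplication. Hence $f=C_1^{-1}\delta^{s-k}f_a$ proves the theorem, with $\varepsilon_0=c\,\mathcal V^{-(s-k)/d}$. ∎

**Proof of Corollary 3.4.** Sufficiency follows from Theorem 3.2 and the density of $H^{k+1}(\Omega)$ in $H^k(\Omega)$. If $P\not\to\infty$, then $P$ is bounded along a subsequence. Only finitely many front parts occur there, so one occurs infinitely often. Apply Theorem 3.3 to it. ∎

**Proof of Corollary 3.5.** Conventional networks are special cases of (2.1), which gives the lower bound.

For the upper bound, apply Theorem 3.2 to the hidden widths $l_i-m$. These are at least $d$ and at least $l_id/(d+m)$, so their effective weight count is comparable to $P$.

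Use the remaining $m$ nodes of each layer as registers, as in [15]. In layer $i$ they hold $\sigma_i(\beta_i+\eta S_i)$, where $S_i$ approximates $\sum_{j<i}M_jh_j$. Put $S_1=0$ and

$$S_{i+1}=\frac{\sigma_i(\beta_i+\eta S_i)-\sigma_i(\beta_i)}{\eta\,\sigma_i'(\beta_i)}+M_ih_i.$$

This is an affine function of layer $i$, so $S_L+b_L$ is the output of a conventional network. As $\eta\to0$, it tends to the concatenated output in $C^s(\overline\Omega)$, uniformly on bounded parameter sets. For fixed $\eta$, the new parameters depend affinely on the old ones. ∎
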